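# A Square-Root Law for the Number of Clusters in Cluster-Level Causal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Causer model of Wang et al. scales causal discovery to sequential recommendation by writing each of $n$ items as a mixture of $K$ clusters. It learns a directed acyclic graph (DAG) on the clusters and retains the item pairs whose score exceeds a threshold $\epsilon$. We ask how small $K$ can be if every item-level DAG of bounded in-degree must be representable, assuming that the cluster weights are at most 1. Let $\alpha(\epsilon)$ be the exponent of $n$ in the required number of clusters, in the worst case over constant degree bounds. We prove that $\alpha(\epsilon)=0$ for $\epsilon\le 1/2$ and that $\alpha(\epsilon)\ge\sqrt{2\epsilon-1}$ for $\epsilon>1/2$. A construction matches this bound as $\epsilon\downarrow 1/2$, including the leading constant. For $\epsilon>2/3$ we prove $\alpha(\epsilon)=1$. The hard graphs are alone in their Markov equivalence classes, so the same bounds limit any general extension of Causer's identifiability theorem to such cluster models.

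## I. Introduction

Causal relations between items often follow relations between kinds of items: cameras lead to lenses, and tents lead to sleeping bags. Causer [1] builds on this observation. It gives each item $v$ a probability vector $p_v$ over $K$ clusters and learns an acyclic matrix $W^c$. Item $u$ is treated as a cause of item $v$ when $p_u^\top W^cp_v>\epsilon$.

The identifiability theorem of [1] concerns an item-level objective with an $n\times n$ matrix, whereas the implemented model uses at most 100 clusters. To extend the theorem to that model, one must at least be able to express the true graph. This leads to our question: *if every item has only a few direct causes, how many clusters are needed?*

There are three difficulties. (1) A sparse graph is the sign pattern of a matrix of constant rank, so rank arguments give no growing lower bound. (2) A sparse graph can be properly colored with a constant number of colors, so finding two items with similar assignments gives no contradiction. (3) A construction must succeed on every edge, although the two endpoints draw their clusters independently.

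For (1), we bound the information that a cluster label carries about the position of an item. For (2), we build a bounded-degree DAG whose edges imitate dense comparisons at all scales. For (3), we cancel unwanted comparisons by hashing and repair the collisions with a potential function. With cluster weights at most 1, our contributions are as follows.

- For $\epsilon>1/2$ and $\delta>0$, some bounded-degree DAGs need $n^{\sqrt{2\epsilon-1}-\delta}$ clusters. For $\epsilon>2/3$, some need $n^{1-\delta}$. The degree bound depends on $\epsilon$ and $\delta$.
- As $\epsilon\downarrow1/2$, the exponent $(1+o(1))\sqrt{2\epsilon-1}$ suffices for every fixed in-degree. For $\epsilon<1/2$, a number of clusters independent of $n$ suffices.
- We prove an asymptotically sharp inequality: if each of $B$ distributions beats all earlier ones with advantage $\theta$, then one sample carries at least $(\sqrt\theta-o(1))\ln B$ nats about its index.

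Section II fixes the model and Section III proves the bounds. Section IV discusses earlier work, Section V applies the results to Causer's parameters, and Section VI concludes.

## II. Preliminaries

### A. Cluster-Level Causal Graph

**Definition 1.** A *$K$-cluster model* consists of a probability vector $p_v$ on $[K]=\{1,\dots,K\}$ for each item, and a real $K\times K$ matrix $W^c$. The entries of $W^c$ are at most 1, and its nonzero entries form a DAG. At threshold $\epsilon\in(0,1)$, the pair $(u,v)$ is *retained* if $p_u^\top W^cp_v>\epsilon$. The model *represents* $G$ if the retained pairs are exactly the edges of $G$.

This includes the 0–1 cluster relations defined in [1] and also allows negative weights. Let $K_\epsilon(n,d)$ be the least number of clusters that suffices for every DAG with $n$ items and in-degree at most $d$, and put
$$\alpha(\epsilon)=\sup_{d}\ \limsup_{n\to\infty}\frac{\ln K_\epsilon(n,d)}{\ln n}.$$
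One cluster per item shows that $\alpha\le1$.

Two DAGs lie in the same *Markov equivalence class* (MEC) if they have the same skeleton and the same v-structures. A v-structure is a pair of edges $u\to v\leftarrow u'$ with $u,u'$ nonadjacent.

### B. Advantage

For independent $X\sim p$ and $Y\sim q$ on an ordered set, define the *advantage*
$$A(p,q)=\Pr(X<Y)-\Pr(X>Y).$$
It is bilinear and antisymmetric. It changes by at most $s$ if one argument changes by $s$ in $\ell_1$. On $[K]$ we have $A(p,q)=\sum_xp(x)\,(1-F_q(x)-F_q(x-1))$, where $F_q$ is the distribution function. So $A$ changes by at most $2s$ if one distribution function changes by at most $s$ everywhere.

Number the clusters in topological order. Then $p_u^\top W^cp_v\le\Pr(X<Y)$ for $X\sim p_u$ and $Y\sim p_v$. Hence
$$(u,v)\text{ retained}\quad\Longrightarrow\quad A(p_u,p_v)>\theta:=2\epsilon-1.\tag{1}$$

### C. Standard Tools

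We write $\mathrm H$, $\mathrm I$ and $\mathrm{KL}$ for entropy, mutual information and divergence, all in nats. Auxiliary letters are local to each proof.

**Expanders.** For every $D\ge3$ and any two sets $S,S'$ of equal size, there is a $D$-regular bipartite multigraph between them whose nontrivial eigenvalues are at most $2\sqrt{D-1}$ in absolute value [2]. By the expander mixing lemma, a uniform edge lies in $U\times U'$ with probability within $2/\sqrt D$ of $|U||U'|/|S|^2$, for all $U\subseteq S$ and $U'\subseteq S'$.

**Hilbert's inequality** [3]. Complex numbers $\zeta_1,\dots,\zeta_M$ satisfy $|\sum_{i\ne j}\bar\zeta_i\zeta_j/(j-i)|\le\pi\sum_i|\zeta_i|^2$. In particular,
$$\sum_{i<j}\frac{\operatorname{Im}(\bar\zeta_i\zeta_j)}{j-i}\le\frac\pi2\sum_i|\zeta_i|^2.\tag{2}$$

**Gibbs' inequality.** For bounded $g$, we have $\int g\,d\mu\le \mathrm{KL}(\mu\|\nu)+\ln\int e^g\,d\nu$.

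## III. The Number of Clusters

**Theorem 1.** Let $\epsilon\in(1/2,1)$ and $\delta>0$. Put $a=\sqrt{2\epsilon-1}$ if $\epsilon\le2/3$, and $a=1$ otherwise. There are $d$ and $\gamma>0$ such that, for all large $n$, some DAG on $n$ items has the following properties:

1. All its degrees are at most $d$, and it is alone in its MEC.
2. Every $K$-cluster model that retains all but at most $\gamma n$ of its edges has $K\ge n^{a-\delta}$.

The theorem allows the model to retain any number of false edges.

**Theorem 2.** Fix $d\ge1$ and $\epsilon\in(0,1)$.

1. If $\epsilon<1/2$, then $K_\epsilon(n,d)\le 8d+6+\lfloor 1/(1-2\epsilon)\rfloor$.
2. If $r\ge1$ is an integer and $0\le 2\epsilon-1<(r+\sqrt r+\sqrt2)^{-2}$, then $K_\epsilon(n,d)\le n^{1/r+o(1)}$.
3. If $1/2\le\epsilon\le0.6$, then $K_\epsilon(n,d)\le n^{2/3+o(1)}$.

In each case $W^c$ can be binary and all assignments strictly positive, as a softmax requires.

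For small $\theta=2\epsilon-1>0$, take $r=\lfloor\theta^{-1/2}-\theta^{-1/4}-2\rfloor$. At $\theta=0$, every $r$ is allowed. This gives the following.

**Corollary 1.** We have $\alpha=0$ on $(0,1/2]$ and $\alpha=1$ on $(2/3,1)$. As $\theta=2\epsilon-1\downarrow0$,
$$\sqrt\theta\ \le\ \alpha(\epsilon)\ \le\ \sqrt\theta+O(\theta^{3/4}).$$

### A. The Hard Graph

Our graph has a set of *core* items. Each has an *address* in $[B]^L$, and all addresses occur equally often. For a string $y$, let $V(y)$ be the core items whose address starts with $y$. A *random node* is obtained by choosing $t\in[L]$ uniformly and then $y\in[B]^{t-1}$ uniformly.

Given $\theta$, $\eta$ and distributions $p_v$, say that a pair $(u,v)$ *fails* if $A(p_u,p_v)<\theta-\eta$. For a node $y$, choose a uniform pair $i<i'$ in $[B]$, and then independent uniform items $u\in V(yi)$ and $v\in V(yi')$. Let $\beta(y)$ be the probability that $(u,v)$ fails. Call $y$ *good* if $\beta(y)\le\sqrt\eta$.

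**Lemma 1.** For every $B\ge2$ and $\eta\in(0,1)$ there are $d$ and $\gamma>0$ with the following property. For all large $n$ there is a DAG on $n$ items, with degrees at most $d$ and alone in its MEC, whose core satisfies $L\ln B=(1-o(1))\ln n$. For any $\theta$ and any distributions on any $[K]$, if $A(p_u,p_v)\ge\theta$ on all but at most $\gamma n$ edges, then a random node is good with probability at least $1-\sqrt\eta$.

*Proof.* Put $k=\lceil8/\eta\rceil$ and $\Gamma=(2km+1)^k$. Choose the integer $m$, and then integers $c$ and $D\ge3$, so that
$$3k^2/m+2\Gamma/\sqrt c+2\Gamma^2/\sqrt D\le\eta/2.\tag{3}$$

*Construction.* Let $L$ be maximal with $2B^LL^c\le n$. The core consists of the $n_0=B^LL^c$ pairs $(z,\tau)\in[B]^L\times[L]^c$, where $z$ is the address. For $j\in[c]$, $y\in[B]^{t-1}$ and $i\in[B]$, define the cell
$$S(j,y,i)=\{(z,\tau)\in V(yi):\tau_j=t\}.$$
For all $j$, $y$ and $i<i'$, direct a $D$-regular expander from $S(j,y,i)$ to $S(j,y,i')$. Addresses increase lexicographically along edges, so the graph is acyclic. Each item lies in one cell for each $j$, so its degree is $c(B-1)D$.

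Merge parallel edges. Give a new private parent to every core item that already has a parent, and add isolated items to reach $n$. Every edge now lies in a v-structure, so the MEC is a singleton.

Before merging there are $n_0c(B-1)D/2$ core edges, and each pair has multiplicity at most $cD$. Also $n\le2^{c+1}Bn_0$. With $\gamma=2^{-c-4}\eta$, the exceptional edges therefore make up at most an $\eta/2$ fraction of the multigraph. Each value of $t$ contributes equally many edges. So a uniform multigraph edge is obtained by choosing a random node, uniform $j$ and $i<i'$, and a uniform edge of that expander.

*Quantiles.* Let $x(v)\in\mathbb R^k$ list the quantiles of $p_v$ at levels $1/k,\dots,1$. Their empirical distribution function is within $1/k$ of that of $p_v$. Define
$$\varphi(x,x')=\mathbf 1\Big[k^{-2}\sum_{g,h}\operatorname{sgn}(x'_h-x_g)<\theta-4/k\Big].$$
At $(x(u),x(v))$, the normalized sum is within $4/k$ of $A(p_u,p_v)$. Thus $\varphi=0$ on nonexceptional edges and $\varphi=1$ on failing pairs. It remains to compare the mean of $\varphi$ over edges with its mean over the pairs that define $\beta$.

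*Grids.* Given a finitely supported law $P$ on $\mathbb R^k$, cut the line at the quantiles of levels $1/m,\dots,1$ of all $k$ coordinates. Each open gap between cuts has probability at most $1/m$ in every coordinate. Products of cut points and gaps partition $\mathbb R^k$ into at most $\Gamma$ boxes.

The function $\varphi$ is constant on a product of two boxes unless some gap is a side of both. For a fixed box, the boxes sharing a gap with it have total $P$-mass at most $k^2/m$.

*From edges to cells.* For one expander, use the grid of the law of $x(u)$ on its source cell. Apply expander mixing to each pair of boxes on which $\varphi\equiv1$. The mean of $\varphi$ over independent items of the two cells exceeds its mean over the edges by at most $k^2/m+2\Gamma^2/\sqrt D$.

*From cells to $V(yi)$.* Let $P_z$ be the law of $x(z,\tau)$ for uniform $\tau$, and let $P_{z,j,t}$ be this law given $\tau_j=t$. On the grid of $P_z$, put
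$$\Delta(z,j,t)=\sum_{\text{boxes }Q}|P_{z,j,t}(Q)-P_z(Q)|.$$
For $g(\tau)=\mathbf 1[x(z,\tau)\in Q]$, the functions $\mathbb E[g\mid\tau_j]-\mathbb Eg$ are projections of $g$ onto mutually orthogonal subspaces. Their squared norms sum to at most 1. Hence $\mathbb E_{j,t}\Delta(z,j,t)\le\Gamma/\sqrt c$ for every $z$.

Replacing $P_{z,j,t}$ by $P_z$ in either argument raises the mean of $\varphi$ by at most $\Delta(z,j,t)+k^2/m$. Given $j$ and $t$, the average of the laws of the two endpoint addresses is uniform. So the two replacements together cost at most $2\Gamma/\sqrt c+2k^2/m$ on average.

Adding these errors and using (3) gives $\mathbb E\beta(y)\le\eta$. Markov's inequality completes the proof. ∎

### B. The Square-Root Bound

**Lemma 2.** Fix $\theta\in(0,1]$ and $\delta>0$. For all large $B$, uniformly in $K$, the following holds. Let $q_1,\dots,q_B$ be distributions on $[K]$ with mean $\bar q$, and suppose $A(q_i,q_j)\ge\theta$ whenever $i<j$. Then
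$$I:=\frac1B\sum_i\mathrm{KL}(q_i\|\bar q)\ \ge\ (\sqrt\theta-\delta)\ln B.$$

The constant is optimal. If $q_i$ puts mass $\sqrt\theta$ on $i+1$ and the rest on 1, then all these advantages equal $\theta$ and $I=\sqrt\theta\ln B$.

*Proof.* Replace the points $x\in[K]$, in order, by intervals of length $\bar q(x)$, and spread $q_i(x)$ uniformly over its interval. This gives measures $\mu_i$ on $[0,1)$ with bounded densities and the same advantages. The divergence of $\mu_i$ from Lebesgue measure is $\mathrm{KL}(q_i\|\bar q)$.

Since $I\le\ln B$, Markov's inequality gives at least $B/(1+\ln B)$ indices with divergence at most $I+1$. Keep only these.

Put $s=\sqrt\theta$, and fix integers $b\ge3$ and $m>2/\theta$. Let $J$ range over the $b$-adic subintervals of $[0,1)$, and let $J_1,\dots,J_b$ be the children of $J$ in order. Classifying two points by the smallest $J$ containing both gives the absolutely convergent expansion
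$$A=\sum_JA_J,\qquad A_J(\mu,\nu)=\sum_{k,l}\operatorname{sgn}(l-k)\,\mu(J_k)\nu(J_l).$$
Call $J$ *heavy* for $\mu$ if $\mu(J)\ge s$, and *light* otherwise. Let $h(\mu)$ be the number of heavy intervals, and put $\mathcal E(\mu)=\sum_{J\text{ light}}\mu(J)^2$.

*Step 1: a joint bound on $h$ and $\mathcal E$.* Fix a kept measure $\mu$ and $\rho\in(0,1]$. Let $g(x)$ count the intervals $J\ni x$ with $\mu(J)\ge\rho$. For $k\ge1$, the set $\{g\ge k\}$ has length at most $b^{1-k}/\rho$. Therefore $\int(b/2)^{g(x)}dx\le b/\rho$, and Gibbs' inequality gives
$$\ln(b/2)\sum_{J:\,\mu(J)\ge\rho}\mu(J)\le I+1+\ln(b/\rho).$$
Integrate over $0<\rho\le s$. The sum becomes $\sum_J\mu(J)\min\{\mu(J),s\}$, which is at least $\theta h(\mu)+\mathcal E(\mu)$. Hence
$$h(\mu)+\frac{\mathcal E(\mu)}\theta\le\Lambda:=\frac{I+2+\ln(b/s)}{s\ln(b/2)}.\tag{4}$$

*Step 2: the heavy intervals.* These form a rooted subtree $T$ of the $b$-ary tree. There are at most $(4b)^h$ such trees with $h$ nodes, since there are at most $4^h$ plane shapes and $b$ child positions per node.

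The light children of heavy intervals partition $[0,1)$ into at most $bh$ parts. Record $\lfloor mF_\mu\rfloor$ at their right endpoints. This is a nondecreasing sequence in $\{0,\dots,m\}$, so there are at most $(bh+1)^m$ records.

Group the measures by tree and record. The sum $\sum_{J\in T}A_J(\mu,\nu)$ is the advantage between the indices of the parts. Within a group, the distribution functions of these indices differ by at most $1/m$, so this sum is at most $2/m$. Renumber a group, in order, as $\mu_1,\dots,\mu_M$. Then
$$\sum_{J\notin T}A_J(\mu_i,\mu_j)\ge\theta-2/m\qquad(i<j).\tag{5}$$

*Step 3: the light intervals.* On $(0,\pi)$ define
$$S(x)=\sum_{k=1}^{b-1}\sin kx+\tfrac12\sin bx=\frac{1-\cos bx}{2\tan(x/2)}\ge0.$$
By orthogonality, $\operatorname{sgn}(k)=\frac2\pi\int_0^\pi S(x)\sin kx\,dx$ for integers $|k|<b$. Also $\int_0^\pi S\le\sum_{k\le b,\ k\text{ odd}}2/k\le\ln b+2$.

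Fix $J$ and put $\zeta_i(x)=\sum_k\mu_i(J_k)e^{\mathrm ikx}$. Then $|\zeta_i|\le\mu_i(J)$ and $A_J(\mu_i,\mu_j)=\frac2\pi\int_0^\pi S\operatorname{Im}(\bar\zeta_i\zeta_j)$. By (2),
$$\sum_{i<j}\frac{A_J(\mu_i,\mu_j)}{j-i}\le(\ln b+2)\sum_i\mu_i(J)^2.$$
Sum this over $J\notin T$. Using (4), (5) and $\sum_{i<j}1/(j-i)\ge M(\ln M-1)$, we obtain
$$\ln M\le1+\lambda(\Lambda-h),\qquad\lambda:=\frac{\theta(\ln b+2)}{\theta-2/m}\ge\ln(4b).$$

*Step 4: counting.* Summing the sizes of all groups gives
$$\frac B{1+\ln B}\le\sum_{1\le h\le\Lambda}(4b)^h(bh+1)^me^{1+\lambda(\Lambda-h)}\le e\Lambda(b\Lambda+1)^me^{\lambda\Lambda}.$$
Since $\Lambda=O(\ln B)$, it follows that
$$I\ge\frac{s\ln(b/2)}{\lambda}\big(\ln B-O(\ln\ln B)\big),$$
with constants depending only on $\theta,b,m$. Finally, $\ln(b/2)/\lambda\to1$ as $b,m\to\infty$. ∎

*Proof of Theorem 1 for $\epsilon\le2/3$.* We may assume $\delta<a$. By Lemma 2, choose $\theta'\in(0,\theta)$ and $B$ so that pairwise advantage $\theta'$ forces $I\ge(a-\delta/2)\ln B$. Choose $\eta$ with $\sqrt\eta\le\delta/4$ and $\eta+B^2\sqrt\eta\le\theta-\theta'$. Take the graph of Lemma 1. By (1), its hypothesis holds for any model that misses at most $\gamma n$ edges.

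At a good node $y$, let $q_i$ be the mean of $p_v$ over $V(yi)$. Each particular pair $i<i'$ has failure probability at most $B^2\sqrt\eta/2$. By bilinearity,
$$A(q_i,q_{i'})\ge\theta-\eta-B^2\sqrt\eta\ge\theta'.$$
Let $Z$ be the address of a uniform core item $v$, and draw $X\sim p_v$. The information $\mathrm I(X;Z_t\mid Z_{<t}=y)$ is the quantity $I$ of Lemma 2 for these $q_i$. The chain rule gives
$$\ln K\ge\sum_{t=1}^L\mathrm I(X;Z_t\mid Z_{<t})\ge(1-\sqrt\eta)(a-\delta/2)L\ln B.$$
For large $n$, this is at least $(a-\delta)\ln n$. ∎

### C. Thresholds Above Two Thirds

Because Lemma 2 is sharp, a stronger bound needs more than the mean assignments. We attach a key to each item. There will be few more than $K$ possible keys, yet a key will reveal almost the whole address.

**Lemma 3.** Let $1/\kappa$ be a positive integer. Each distribution $p$ on $[K]$ can be assigned a partition $\Pi$ of $[K]$ into at most $4/\kappa+3$ intervals, called its *key*, such that
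$$\sum_{J\in\Pi,\ |J|>1}p(J)^2\le\tfrac13+\kappa.\tag{6}$$
At most $K(2+\log_2K)^{2/\kappa+2}$ different keys occur.

*Proof.* Pad $[K]$ to size $2^h$, where $h=\lceil\log_2K\rceil$. Repeatedly pass to a half of largest mass. This gives intervals $J_0\supset\dots\supset J_h=\{x\}$ with masses $R_t\ge R_{t-1}/2$, and $x\in[K]$.

Mark the depths $0$ and $h$. Also mark $t-1$ and $t$ whenever $\lfloor R_{t-1}/\kappa\rfloor\ne\lfloor R_t/\kappa\rfloor$. There are at most $2/\kappa+2$ marks. For consecutive marks $s<t$, the set $J_s\setminus J_t$ consists of at most two intervals. These intervals and $\{x\}$, restricted to $[K]$, form $\Pi$. The key is determined by $x$ and the marks, which gives both counts.

Let $w=R_s-R_t$ for consecutive marks. If $t=s+1$, then $R_s+R_t\ge3w$, so $w^2\le(R_s^2-R_t^2)/3$. Otherwise $w<\kappa$, so $w^2\le\kappa w$. Summing proves (6). ∎

**Lemma 4.** There are integers $\Omega$ and $M$, depending only on $\kappa$, with the following property. Suppose that $\theta-\eta>1/3+2\kappa$ and $\beta(y)<(2^BB^3\Omega)^{-2}$. For a uniform item of $V(y)$, let $\Pi$ be its key and $Y$ its next address digit. Then $\mathrm H(Y\mid\Pi)\le\ln(2M)+1$.

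*Proof.* The common refinement of two keys has at most $g=8/\kappa+6$ intervals. The *profile* of $p$ on this refinement is the list of the numbers $\lfloor g\,p(J)/\kappa\rfloor$. There are at most $\Omega=(g/\kappa+1)^g$ profiles. Equal profiles give mass vectors within $\ell_1$-distance $\kappa$. Put $M=\Omega^2+1$, and define
$$N(\Pi)=\{i:\Pr(Y=i\mid\Pi)\ge B^{-2}\}.$$

Suppose that $|N(\Pi)|\ge M$ with probability at least $1/B$. Then some fixed $M$-element set $N$ is contained in $N(\Pi)$ with probability at least $2^{-B}/B$. Fix two keys $\Pi,\Pi'$ with this property, possibly equal, and take profiles on their common refinement.

For $i\in N$, let $U_i$ be a largest profile class among the items of $V(yi)$ with key $\Pi$. Define $U_i'$ likewise for $\Pi'$. Each class has probability at least $1/(B^2\Omega)$ given its key. Since $M>\Omega^2$, there are $i<j$ such that $U_i,U_j$ share a profile and $U'_i,U'_j$ share a profile.

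Take $(u,v)\in U_i\times U'_j$ and $(u',v')\in U'_i\times U_j$. In each of these two advantages, comparisons inside a refinement interval contribute at most $1/3+\kappa$, by (6) and Cauchy–Schwarz. Comparisons between different intervals contribute at most $2\kappa$ to their sum. This follows from antisymmetry, because $v$ has the profile of $u'$ and $v'$ has the profile of $u$. Thus
$$A(p_u,p_v)+A(p_{u'},p_{v'})\le\tfrac23+4\kappa<2(\theta-\eta).$$
Consequently, either every pair in $U_i\times U'_j$ fails, or every pair in $U'_i\times U_j$ fails.

Now draw two independent items of $V(y)$. With probability at least $(2^{-B}/B)^2(B^2\Omega)^{-2}$, their next digits differ and they fail when listed in the order of those digits. This probability is at most $\beta(y)$, a contradiction.

So $\Pr(|N(\Pi)|\ge M)<1/B$. Also $\Pr(Y\notin N(\Pi))\le1/B$. Conditioning on whether either event occurs gives $\mathrm H(Y\mid\Pi)\le\ln2+\ln M+(2/B)\ln B$, which proves the lemma. ∎

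*Proof of Theorem 1 for $\epsilon>2/3$.* We may assume $\delta<1$ and $K\le n$. Choose $\kappa$ with $1/\kappa$ an integer and $\theta>1/3+3\kappa$. Choose $B$ with $\ln(2M)+1\le(\delta/2)\ln B$. Then choose $\eta\le\kappa$ with $\sqrt\eta<\min\{\delta/4,(2^BB^3\Omega)^{-2}\}$, and take the graph of Lemma 1.

Let $\Pi$ and $Z$ be the key and address of a uniform core item. Lemma 4 applies at every good node, so Lemma 3 and the chain rule give
$$\ln K+O(\ln\ln n)\ge\mathrm I(\Pi;Z)\ge(1-\sqrt\eta)(1-\delta/2)L\ln B.$$
Hence $K\ge n^{1-\delta}$ for large $n$. ∎

### D. Constructions

We first show that false edges can be removed cheaply, using a row-and-column equality test [4], [5].

**Lemma 5.** Fix $d\ge1$, $\epsilon\in[1/2,1)$ and $\sigma>0$. Let $G$ be a DAG with $n$ items and in-degree at most $d$. Suppose its items have distributions on an ordered set of size $K_0$, with advantage at least $2\epsilon-1+\sigma$ on every edge. Then $G$ is represented with $K_0n^{o(1)}$ clusters, binary $W^c$ and positive assignments.

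*Proof.* Append an independent uniform tie-breaker from $[m]$, with $m>1/\sigma$, and call the resulting variables $X_v$. Advantages are unchanged and ties have probability at most $1/m$. So $\Pr(X_u<X_v)>\epsilon$ on every edge.

Let $\ell=\lceil\sqrt{24d\ln n}\rceil$. Give each item a uniformly random $\ell\times\ell$ array $C_v$ over $[4d]$. By Chernoff's bound, two arrays agree in at least a $1/(2d)$ fraction of positions with probability at most $e^{-\ell^2/(12d)}\le n^{-2}$. Fix arrays for which this happens for no pair of distinct items.

Independently of $X_v$, item $v$ draws a *label*. The label contains independent uniform $i,j\in[\ell]$, row $i$ of $C_v$, and column $j$ of $C_u$ for each parent $u$ of $v$. There are at most $(d+1)\ell^2(4d)^{(d+1)\ell}=n^{o(1)}$ labels.

Accept an ordered pair of labels if the row in the first agrees, at their crossing position, with some column in the second. For an edge $(u,v)$, acceptance is certain. For every other pair, including $u=v$, independent labels are accepted with probability less than $1/2$.

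The clusters are the pairs (value, label). Give weight 1 to a pair of clusters when the value strictly increases and the labels are accepted, and weight 0 otherwise. This matrix is acyclic. Edges score more than $\epsilon$, and other pairs score less than $1/2$. Both inequalities are strict, so a small perturbation makes all assignments positive. ∎

*Proof of Theorem 2, part 2.* Number the items from 0 in topological order. Write each number with digits $z_1,\dots,z_r$ in base $Q=\lceil n^{1/r}\rceil$, most significant first. The *level* of an edge is the first position at which its endpoints differ. That digit increases along the edge.

Put $w=(r+\sqrt r+\sqrt2)^{-1}$. Choose an integer $M$ with $w^2(1-2r/M)>\theta$, and set $T=(4d)^{M+1}$.

*Colors.* Color all digit prefixes independently and uniformly from $[T]$. Let $c_t(v)$ be the color of the length-$t$ prefix of $v$. An edge $(u,v)$ of level $t$ *collides* if $c_t(u)=c_t(v)$.

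Along a directed path, the head of a level-$t$ edge has a length-$t$ prefix that has not appeared before. So the collisions on the path are independent, each with probability $1/T$. For a path $P$ with $\ell\ge0$ edges, of which $k$ collide, put $\operatorname{val}(P)=(M+1)k-\ell$. Then
$$\mathbb E\,(4d)^{\operatorname{val}(P)}=(4d)^{-\ell}\,\mathbb E\,T^k\le(2d)^{-\ell}.$$
There are at most $nd^\ell$ paths with $\ell$ edges, so these expectations sum to at most $2n$. Fix a coloring for which every path has value at most $\log_2(2n)$.

Let $f(v)$ be the largest value of a path ending at $v$. It is an integer in $[0,\log_2(2n)]$. Every edge satisfies $f(v)\ge f(u)-1$, and every colliding edge satisfies $f(v)\ge f(u)+M$.

*Blocks.* Put $a_t=\sum_{s=t+1}^r(-1)^s\in\{-1,0,1\}$. Choose signs $\sigma_t,\sigma'_t\in\{\pm1\}$ with $(\sigma_t+\sigma_t')/2=-a_t$. The ordered set is a concatenation of the following blocks, each ordered lexicographically. Every item selects a block with the listed probability and takes the listed value.

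| Block | Probability | Value of item $v$ |
|---|---|---|
| Digit $s$, for $1\le s\le r$ | $w$ | $((-1)^sc_1,\dots,(-1)^sc_{s-1},z_s)$ |
| First balance | $w/\sqrt2$ | $(\sigma_1c_1,\dots,\sigma_rc_r)$ |
| Second balance | $w/\sqrt2$ | $(\sigma'_1c_1,\dots,\sigma'_rc_r)$ |
| Repair | $w\sqrt r$ | $f(v)+U$, with $U$ uniform on $\{0,\dots,M-1\}$ |

All items use the same block probabilities, so comparisons between different blocks cancel. The advantage is therefore the sum of the within-block advantages, weighted by the squared probabilities. Consider an edge $(u,v)$ of level $t$. The digit blocks $s<t$ tie, and digit block $t$ contributes $w^2$.

- *The edge does not collide.* Put $\xi=\operatorname{sgn}(c_t(v)-c_t(u))$. The later digit blocks contribute $\xi a_tw^2$, and the balance blocks contribute $-\xi a_tw^2$. The advantage within the repair block is at least $\mathbb E\operatorname{sgn}(U'-U-1)\ge-2/M$, where $U'$ is an independent copy of $U$. The total is at least $w^2(1-2r/M)$.
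- *The edge collides.* The later digit blocks and the balance blocks together contribute at least $-rw^2$. The repair block contributes $rw^2$. The total is at least $w^2$.

The number of values is at most $rT^{r-1}Q+2T^r+\log_2(2n)+M=O(n^{1/r})$. Lemma 5 completes the proof. ∎

*Proof of part 3.* Use three digits as above. Each item takes the lexicographically ordered values
$$(0,z_1,0,z_2),\qquad(0,z_1,1,z_3),\qquad(1,z_2,z_3)$$
with probabilities $0.36$, $0.25$ and $0.39$. Edges of levels 1, 2 and 3 have advantage at least
$$0.61^2-0.39^2,\qquad 0.36^2-0.25^2+0.39^2,\qquad 0.25^2+0.39^2,$$
respectively. All three exceed $0.21$, while $\theta\le0.2$. There are $O(n^{2/3})$ values, so Lemma 5 applies. ∎

*Proof of part 1.* Identify the items with $[n]$ and put $r=2d+1$. The polynomial $\frac12-\prod_{u\to v}(X-u)^2$ is positive at the parents of $v$ and negative at all other integers. Scale its coefficient vector, and the vectors $(1,u,\dots,u^{2d})$, by positive constants. This gives $x_u,y_v\in(-1,1)^r$ such that $\langle x_u,y_v\rangle>0$ exactly on edges.

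Let $m=\lfloor1/(1-2\epsilon)\rfloor+1$, so that $(1-1/m)/2>\epsilon$. Use three groups of clusters:

- Clusters $s_{i,\pm}$ and $t_{i,\pm}$ for $i\in[r]$, with edges $s_{i,+}\to t_{i,+}$ and $s_{i,-}\to t_{i,-}$. Item $v$ puts mass $\kappa(1\pm x_{v,i})$ on $s_{i,\pm}$ and $\kappa(1\pm y_{v,i})$ on $t_{i,\pm}$.
- A chain of $m$ clusters with all forward edges, on which every item spreads mass $\rho$ uniformly.
- One isolated cluster, which holds the remaining mass $1-\rho-4r\kappa$.

The score of $(u,v)$ is
$$\tfrac12\rho^2(1-1/m)+2r\kappa^2+2\kappa^2\langle x_u,y_v\rangle.$$
For small $\kappa>0$, some $\rho\in(0,1-4r\kappa)$ makes the first two terms sum to $\epsilon$. The model then represents $G$ with $4r+m+1$ clusters, as claimed. ∎

## IV. Related Work

**Relation with low-rank causal discovery.** Fang et al. [6] show that the rank of a weighted DAG is at least the length of its longest path. Lopez et al. [7] relate factor DAGs to Boolean rank. Both concern exact zero patterns. Thresholding leads instead to sign rank, which Gokhale et al. [8] use to bound the dimension of reachability embeddings. For in-degree $d$, the polynomial construction of Alon, Frankl and Rödl [9] gives sign rank at most $2d+1$, and we use it in part 1 of Theorem 2. The obstruction in Theorem 1 is therefore invisible to sign rank.

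**Relation with dice and voting.** Usiskin [10] and Trybuła [11] identified $3/4$ as the limiting winning probability in a cycle of independent random variables. For $\epsilon\ge3/4$, medians strictly increase along retained pairs, so a path already needs $n$ clusters. Theorem 1 extends exponent 1 to all $\epsilon>2/3$ and gives a positive exponent for all $\epsilon>1/2$. Gowers and Long [12], following Loh, study sequences of tuples that increase in many coordinates, and our digit layouts resemble theirs. Their comparisons use the same coordinate of both tuples, whereas ours use independent draws. Cancellation by opposite orders goes back to McGarvey [13].

**Relation with depth reduction.** Classifying edges by their first differing digit comes from Erdős, Graham and Szemerédi [14] and Valiant [15]. Expanders at many scales appear in [14], and Schnitger [16] constructs sparse DAGs with robust polynomial depth.

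The closest lower-bound argument that we know is due to Csóka and Grabowski [17, Lemma 21]. They show that a labeling with $n^{s^3}$ values orders a multiscale random pair in a given direction with probability less than $1/2+4s$. In our terms this corresponds to an exponent of order $\theta^3$, for a dense graph. We borrow their idea of adding entropy across scales. Lemma 2 replaces their use of Pinsker's inequality and gives the sharp rate $\sqrt\theta$. Testing an order matrix against the Hilbert matrix is also classical [18]. Our addition is to apply that test only to the light intervals and to combine it with counting through (4).

## V. Parameter Analysis

**Influence of the threshold $\epsilon$.** Wang et al. tune $\epsilon$ over $\{0.1,\dots,0.9\}$. With weights at most 1, this grid crosses all three regimes.

| $\epsilon$ | Worst-case exponent |
|---|---|
| $0.1$ to $0.4$ | $\alpha=0$, and $8d+11$ clusters suffice |
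| $0.5$ | $\alpha=0$ |
| $0.6$ | $0.447<\alpha\le2/3$ |
| $0.7$ to $0.9$ | $\alpha=1$ |

**Influence of the number of clusters $K$.** For the graphs of Theorem 1, no model with $K<n^{a-\delta}$ produces a graph in the true MEC, whatever the data or the optimizer. This does not contradict the item-level theorem of [1]. It bounds how far that theorem can be carried over to cluster models.

**Influence of the weight scale.** Causer trains $W^c$ as a real matrix with an $\ell_1$ penalty and no explicit cap. If the entries are at most $M>\epsilon$, our results apply with $\epsilon/M$ in place of $\epsilon$. In particular, allowing weights above $2\epsilon$ removes the obstruction.

## VI. Conclusion, Limitation and Future Work

**Conclusion.** For acyclic cluster models with weights at most 1, the worst-case exponent over DAGs of bounded in-degree is 0 up to threshold $1/2$. It leaves 0 as $(1+o(1))\sqrt{2\epsilon-1}$ and equals 1 above $2/3$.

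**Limitation and Future Work.** We do not determine $\alpha(\epsilon)$ at any fixed $\epsilon\in(1/2,2/3]$, and we locate the onset of exponent 1 only within $[0.6,2/3]$. The lower bounds are asymptotic and use very large constant degrees, so they make no prediction about a particular dataset. The constructions show that a representation exists, but not that training finds it. The construction for $\epsilon<1/2$ also has a score margin that vanishes as $n$ grows. Natural next questions are the exact exponent in the middle range and its dependence on small $d$.
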